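# Exact Zero-Shot Guarantees for CLIP Training with True Negatives: Optimal Links and the Price of Data Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent objective for fine-grained CLIP training sums exponentiated score gaps over the true negatives in a batch and passes the sum through a concave function $g$. Its zero-shot guarantee degrades linearly with the batch size and leaves the choice of $g$ open. We replace that guarantee with a necessary and sufficient condition on the test-time scores. This gives the exact worst-case top-$r$ error under a weaker assumption, and determines it within a factor of two under the original one. We then optimize over $g$ and the temperature. For $K$ balanced labels, batch size $B$, noise level $\alpha$, margin $\gamma$ and scores bounded by $M$, the best attainable error is
$$\Theta\big(\min\{1,\ (B+K/r)\alpha,\ (K/r)\alpha^{\gamma/(2M)}\}\big).$$
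Clipped linear functions attain this rate, and one instance proves the lower bound for all $g$ and all temperatures at once. Clipping each negative separately lowers the error to $O(K\alpha/r)$ at every batch size. For $r\le K/2$, no classifier can improve that order.

## 1 INTRODUCTION

CLIP (Radford et al., 2021) contrasts each image with all other captions in its batch. In a task with few labels, such as counting, many of those captions carry the image's own label. The paper *Improved CLIP Training Objective on Fine-Grained Tasks: Tackling False Negatives and Data Noise*, cited below as [S], masks these captions. It also replaces the function $\log(1+x)$ of InfoNCE by a general concave *link* $g$.

The main theorem of [S] (Theorem 4.7) assumes that some score $f^*$ separates every two labels with margin $\gamma$, except with probability $\alpha$. It concludes that any $\hat f$ whose loss exceeds that of $f^*$ by at most $\epsilon$ has zero-shot loss at most
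$$\epsilon'=(C_B+2)\Big(qB\big(\alpha g(e^{2M/\tau})+e^{-\gamma/\tau}\big)+\epsilon/q\Big),\qquad C_B=2\Big\lceil \frac{\lceil\log(2K)/p_{\min}\rceil}{B-1}\Big\rceil. \tag{1}$$
The top-$r$ error is then at most $\epsilon'/g(r)$. Here $\tau$ is the temperature, $q$ is the fraction of labeled pairs, and $p_{\min}$ is the smallest label probability.

In (1), the noise level is multiplied by the batch size. We determine how much of this amplification is real, and how much of it a better objective removes.

**Our Contributions:**

- **The strongest possible conclusion.** Theorem 4.4 characterizes the laws that the test-time scores of $\hat f$ can have. It implies (1) without the factor $\log K$, and it gives the exact worst-case top-$r$ error for all parameter values.
- **The optimal link.** Theorem 5.1 finds the best link and temperature up to an absolute constant, whenever no label has a majority. Both links proposed in [S] have constant worst-case error once $qB\alpha\ge1$, at every temperature. A suitably clipped link has a guarantee that does not degrade with $B$.
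- **An objective beyond every link.** Theorem 5.4 shows that a pairwise loss removes the dependence on $B$, $M$ and $p_{\min}$ from the population guarantee. Theorem 5.6 gives matching lower bounds for arbitrary classifiers.

The table summarizes the case of balanced labels with $q=1$, $\epsilon=0$, $\gamma\le M$ and $r\le K/2$. All entries are capped at one.

| Method | Worst-case top-$r$ error |
|---|---|
| Link $g$, as bounded in [S] | $O\big((B+K\log K)(\alpha g(e^{2M/\tau})+e^{-\gamma/\tau})/g(r)\big)$ |
| The two links of [S], any temperature | $\Omega\big((B+K/r)\alpha\big)$ |
| Best link and temperature | $\Theta\big(\min\{(B+K/r)\alpha,\ (K/r)\alpha^{\gamma/(2M)}\}\big)$ |
| Pairwise clipped loss | $O(K\alpha/r)$ |
| Any classifier | $\Omega(K\alpha/r)$ |

**Organization:** Sections 2 and 3 discuss earlier work and fix the setting. Section 4 proves the main theorem, Section 5 applies it to the design of the loss, and Section 6 concludes. The remaining proofs are in Appendix A.

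## 2 RELATED WORK

**Zero-Shot Guarantees under Completeness** Chen et al. (2023) introduced the completeness framework for CLIP, and [S] removed its variance condition by masking false negatives. Both pass from batches to the full label set by a coupon-collector argument, as Ash et al. (2022) did in the model of Saunshi et al. (2019). Bao et al. (2022) sharpened the related comparison between InfoNCE and the supervised loss.

We keep the setting of [S] and prove an inequality together with its converse. Lemma 4.3 replaces the negatives of a label by copies of a randomly chosen one. Awasthi et al. (2022) used this device to describe optimal representations.

**Calibration of Contrastive Losses** Oko et al. (2025) and Li et al. (2026a,b) bound downstream excess risks by the excess contrastive loss over the best measurable score.

Here $\hat f$ only has to compete with $f^*$, which may be far from that optimum. Our question is closer to that of Ben-David et al. (2012), who compare convex binary surrogates by the worst-case error of their minimizers, given the best margin error.

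**Noise and the Number of Negatives** Robust losses are an established remedy for noisy labels and views (Ghosh et al., 2017; Chuang et al., 2022). Ash et al. (2022) give a two-function example in which large batches favor the worse representation because of class collisions. Bounding a rank by a sum of pairwise losses, and reweighting sampled negatives, are standard ideas (Weston et al., 2011; Rawat et al., 2021).

Our lower bound needs no collisions and holds for all links simultaneously. The pairwise loss of Section 5.2 is assembled from the standard ideas just named. What we add is its optimality under completeness and its separation from the whole family of [S].

## 3 PRELIMINARIES

**Notations** We write $[K]=\{1,\dots,K\}$. For a possibly random integer $T\ge0$, the variable $[T]_u$ has law $\mathrm{Bin}(T,u)$ given $T$. Throughout, $B,K\ge2$, $1\le r<K$ and $0<\gamma<2M$. We abbreviate
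$$a=e^{-\gamma/\tau},\qquad b=e^{(2M-\gamma)/\tau},\qquad c=e^{2M/\tau},\qquad \kappa=\frac{\gamma}{2M}.$$

We use two elementary facts.

**(F1)** If $\varphi$ is concave and nondecreasing, so is $u\mapsto\mathbb E\varphi([n]_u)$. Its first two derivatives are nonnegative multiples of the expected first and second differences of $\varphi$.

**(F2)** If $X$ is binomial with mean $\bar x$ and $t\ge1$, then
$$\mathbb E\min(X,t)\ge \frac{t\bar x}{t+\bar x}\ge\tfrac12\min(\bar x,t).$$
Indeed, $\min(X/t,1)\ge1-(1-1/t)^X$, whose mean is at least $1-e^{-\bar x/t}\ge \bar x/(t+\bar x)$.

### 3.1 Data Distribution

A sample consists of an image $\mathbf x$, a text $\mathbf y$ and a label $\ell\in\{0\}\cup[K]$, where $0$ means unlabeled. Let
$$p_k=\Pr[\ell=k]>0,\qquad q=\sum_{k\in[K]} p_k,\qquad \pi_k=p_k/q,\qquad \mu=(B-1)q.$$
Thus $q=\Pr[\ell\neq0]$, which is how the proofs of [S] use it. We write $\rho$ for the sum of the $r$ smallest $\pi_k$. For balanced labels, $\rho=r/K$.

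**Assumption 3.1.** *For each $k\in[K]$, the image and the text are independent given $\ell=k$.*

Under $\Pr_k$ and $\mathbb E_k$, the image $\mathbf x$ has label $k$, each prompt $\mathbf y_j$ is a text of label $j$, and all of these are independent.

**Assumption 3.2** (One-sided completeness). *There is a score $f^*$ with $|f^*|\le M$ such that, for all $j\ne k$,*
$$\Pr\nolimits_k\big[f^*(\mathbf x,\mathbf y_j)\le f^*(\mathbf x,\mathbf y_k)-\gamma\big]\ge1-\alpha.$$

**Remark 3.3.** The assumption of [S], which we call *two-sided*, is stronger. Its event also requires $f^*(\mathbf x',\mathbf y_k)\le f^*(\mathbf x,\mathbf y_k)-\gamma$ for an independent image $\mathbf x'$ of label $j$, and it also covers unlabeled pairs. In all our constructions, a class is drawn from $\pi$ and is independently revealed as the label with probability $q$. Unlabeled pairs therefore need no separate check.

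### 3.2 Learning via Contrastive Loss

A *link* is a concave nondecreasing function with $0\le g(x)\le x$ on $[0,\infty)$. For a batch of $B$ independent samples $(\mathbf x^t,\mathbf y^t,\ell^t)$, the population loss of [S] is
$$L_g(f,\tau)=\mathbb E\Big[\mathbb 1(\ell^1\ne0)\,g\Big(\sum_{t=2}^B\mathbb 1(\ell^t\notin\{0,\ell^1\})\,e^{(f(\mathbf x^1,\mathbf y^t)-f(\mathbf x^1,\mathbf y^1))/\tau}\Big)\Big].$$
We call the first sample the *anchor* and the exponentials *ratios*. Let $N_j$ count label $j$ among the other $B-1$ samples, and let $T_k=\sum_{j\in[K]\setminus\{k\}}N_j$.

At test time, put $R_j=e^{(f(\mathbf x,\mathbf y_j)-f(\mathbf x,\mathbf y_k))/\tau}$ for an image of label $k$. The zero-shot loss and the top-$r$ error are
$$Z_g(f)=\sum_k\pi_k\,\mathbb E_k\, g\Big(\sum_{j\ne k}R_j\Big),\qquad \mathrm{Err}_r(f)=\sum_k\pi_k\Pr\nolimits_k\big[\#\{j\ne k:R_j\ge1\}\ge r\big].$$
Ties count as errors, as in the analysis of [S].

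An *admissible instance* consists of a distribution with label probabilities $(p_k)$ and two scores $f^*,\hat f$, such that Assumptions 3.1 and 3.2 hold, $|\hat f|\le M$, and
$$L_g(\hat f,\tau)\le L_g(f^*,\tau)+\epsilon.$$

## 4 EXACT GUARANTEE AND THEORETICAL ANALYSIS

We first find the largest loss that $f^*$ can have. We then find the smallest loss compatible with given test-time scores, and show that both extremes occur in the same instance.

### 4.1 The Largest Loss of a Complete Score

**Definition 4.1.** *Let $H_k(u)=\mathbb E\,g\big(aT_k+(b-a)[T_k]_u\big)$, and define*
$$\Lambda_k(\alpha)=\max_{\substack{w,u\in[0,1]\\ w+(1-w)u\le\alpha}}\Big\{w\,\mathbb E g(cT_k)+(1-w)H_k(u)\Big\},\qquad \Lambda(\alpha)=\sum_k\pi_k\Lambda_k(\alpha).$$

**Lemma 4.2.** *Under Assumptions 3.1 and 3.2,*
$$L_g(f^*,\tau)/q\ \le\ \Lambda(\alpha)\ \le\ \min\big\{\mu(\alpha g(c)+a),\ g(\mu(\alpha c+a))\big\}.$$

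*Proof of Lemma 4.2.* Condition on the anchor having label $k$. Let $w$ be the probability that its own score is below $-M+\gamma$. On this event every negative violates the margin, and every ratio is at most $c$.

Off this event, a negative has ratio at most $b$ if it violates the margin, and at most $a$ otherwise. Given the anchor and $T_k$, the negatives violate it independently, with a probability $U$ that depends only on the anchor. The conditional loss is therefore at most $H_k(U)$.

Let $u$ be the conditional mean of $U$ off the event, with $u=0$ if $w=1$. Assumption 3.2 gives $w+(1-w)u\le\alpha$. Since $H_k$ is concave by (F1), Jensen's inequality proves the first bound.

The quantity maximized in Definition 4.1 is the mean of $g$ at a sum of $T_k$ terms. Each term equals $a$ with probability at least $1-\alpha$, and is at most $c$ otherwise. Also $\mathbb ET_k\le\mu$. Subadditivity of $g$ and Jensen's inequality give the two remaining bounds. $\square$

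### 4.2 Characterization of Zero-Shot Behavior

The *profile* of a score $f$ is the family $\nu=(\nu_k)_{k\in[K]}$, where $\nu_k$ is the law of $(f(\mathbf x,\mathbf y_j))_{j\in[K]}$ under $\Pr_k$. It determines $Z_g$, all top-$r$ errors and the distribution of the margin. For any family $\nu$ of laws on $[-M,M]^K$, put
$$Q(\nu)=\sum_k\pi_k\,\mathbb E\, g\Big(\sum_{j\ne k}N_j\,e^{(\sigma_j-\sigma_k)/\tau}\Big),$$
where $\sigma\sim\nu_k$ is independent of the counts $(N_j)$.

**Lemma 4.3.** *If $f$ has profile $\nu$, then $L_g(f,\tau)\ge qQ(\nu)$. Equality holds if $f$ depends on the text only through its label.*

*Proof of Lemma 4.3.* Condition on an anchor of label $k$ and on the counts. Let $X_{j,1},\dots,X_{j,N_j}$ be the ratios of the negatives of label $j\neq k$. For each $j$ with $N_j\ge1$, choose $I_j$ uniformly from $[N_j]$. By Jensen's inequality,
$$g\Big(\sum_j\sum_{i\le N_j}X_{j,i}\Big)\ge\mathbb E_I\, g\Big(\sum_jN_jX_{j,I_j}\Big).$$
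The selected texts are independent prompts of their labels. By Assumption 3.1, the anchor's text is an independent prompt of label $k$. Taking expectations proves the inequality. If $f$ sees only the label of a text, then $X_{j,i}$ does not depend on $i$, and equality holds. $\square$

We can now state the main result.

**Theorem 4.4.** *Fix $g,\tau,B,(p_k),\alpha,\gamma,M$ and $\epsilon\ge0$. A family $\nu$ of laws on $[-M,M]^K$ is the profile of $\hat f$ in some admissible instance if and only if*
$$Q(\nu)\le\Lambda(\alpha)+\epsilon/q. \tag{2}$$
*If (2) holds with $\alpha/2$ in place of $\alpha$, the instance can be chosen to satisfy the two-sided assumption with parameter $\alpha$.*

*Proof of Theorem 4.4.* Necessity follows from Lemmas 4.2 and 4.3.

For sufficiency, let $(w_k,u_k)$ attain $\Lambda_k(\alpha)$. An image of class $k$ is $\mathbf x=(k,\xi,\sigma)$, with $\xi\sim\mathrm{Bernoulli}(w_k)$ and $\sigma\sim\nu_k$. A text of class $j$ is $\mathbf y=(j,\zeta)$, with $\zeta$ uniform on $[0,1]$. These variables are independent given the classes. Set $\hat f(\mathbf x,\mathbf y)=\sigma_j$, and define $f^*(\mathbf x,\mathbf y)$ by the following table.

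| | $j=k$ | $j\ne k,\ \zeta<u_k$ | $j\ne k,\ \zeta\ge u_k$ |
|---|---|---|---|
| $\xi=0$ | $-M+\gamma$ | $M$ | $-M$ |
| $\xi=1$ | $-M$ | $M$ | $M$ |

The margin fails with probability $\alpha_k:=w_k+(1-w_k)u_k\le\alpha$. The ratios are $b$ or $a$ in the first row, and $c$ in the second. Hence $L_g(f^*,\tau)=q\Lambda(\alpha)$. The score $\hat f$ has profile $\nu$, and $L_g(\hat f,\tau)=qQ(\nu)$ by Lemma 4.3. So (2) makes the instance admissible.

Finally, whenever the margin holds we have $f^*(\mathbf x,\mathbf y_k)=-M+\gamma$. The additional inequality of Remark 3.3 then fails only if $f^*(\mathbf x',\mathbf y_k)=M$, which has probability $\alpha_j$. The two-sided event thus fails with probability at most $\alpha_k+\alpha_j$. Running the construction at level $\alpha/2$ proves the last claim. $\square$

The first consequence improves (1) directly. Both corollaries below are proved in Appendix A.1.

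**Corollary 4.5.** *Every admissible instance satisfies*
$$Z_g(\hat f)\le\Big(1+\frac1{(B-1)p_{\min}}\Big)\big(\Lambda(\alpha)+\epsilon/q\big),\qquad \mathrm{Err}_r(\hat f)\le\frac{\Lambda(\alpha)+\epsilon/q}{\mathbb E\,g([B-1]_{q\rho})}.$$
*The second bound requires $g\not\equiv0$.*

By Lemma 4.2, the first bound is at most $\epsilon'/2$ and has no factor $\log K$. For $g(x)=\log(1+x)$, it grows only logarithmically in $B$.

To state the exact error, let $J_k$ consist of $r$ rarest labels other than $k$, and put
$$G_k^0=\mathbb E\,g(T_k/c),\qquad G_k^r=\mathbb E\,g\Big(T_k/c+(1-1/c)\sum_{j\in J_k}N_j\Big).$$

**Corollary 4.6.** *The maximum of $\mathrm{Err}_r(\hat f)$ over admissible instances equals*
$$W_r=\max\Big\{\sum_k\pi_ke_k:\ e\in[0,1]^K,\ \sum_k\pi_k\big((1-e_k)G_k^0+e_kG_k^r\big)\le\Lambda(\alpha)+\epsilon/q\Big\}.$$
*Under the two-sided assumption, the worst-case error lies in $[W_r/2,W_r]$. For balanced labels and $G_1^r>G_1^0$,*
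$$W_r=\min\Big\{1,\ \frac{\Lambda(\alpha)+\epsilon/q-G_1^0}{G_1^r-G_1^0}\Big\}.$$

## 5 CASE STUDY

We now compare objectives, first within the family of [S] and then outside it. The proofs of Theorems 5.1 and 5.6 and of Proposition 5.5 are in Appendix A.2.

### 5.1 Optimal Choice of the Function $g$

Remark 4.9 of [S] suggests tuning $g$ to resist noise, and the candidates studied there are $g_1(x)=\log(1+x)$ and $g_2(x)=x/(1+x)$. The next theorem determines what such tuning can achieve. Let
$$\Psi=\min\{1,(\mu+1/\rho)\alpha\},\qquad \Phi=\min\{\Psi,\ \alpha^\kappa/\rho\}.$$

**Theorem 5.1.** *Let $0<\alpha<1$.*

*(a) For $g(x)=\min(x,1)$ and $\tau=\gamma/\log(1/\alpha)$, every admissible instance has*
$$\mathrm{Err}_r(\hat f)\le(\mu+1/\rho)\big(2\alpha+\epsilon/(q\mu)\big).$$
*For $g(x)=\min(x,\max(1,\mu\rho))$ and $\tau=2M/\log(1/\alpha)$, every admissible instance has*
$$\mathrm{Err}_r(\hat f)\le\big(6\alpha^\kappa+2\epsilon/(q\mu)\big)/\rho.$$
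*At $\epsilon=0$, one of these two choices therefore guarantees error at most $6\Phi$.*

*(b) Suppose $\max_k\pi_k\le1/2$. There are a distribution and two scores $f^*,\hat f$ bounded by $M$, satisfying Assumption 3.1 and the two-sided assumption, such that*
$$L_g(\hat f,\tau)\le L_g(f^*,\tau)\ \text{ for every link } g\text{ and every }\tau>0,\qquad \mathrm{Err}_r(\hat f)\ge\Phi/140.$$

*(c) If the loss inequality in (b) is required only for $g\in\{g_1,g_2\}$ and all $\tau>0$, one can obtain $\mathrm{Err}_r(\hat f)\ge(1-\kappa)\Psi/140$.*

*In (b) and (c), the errors do not rely on ties, and the loss inequality is strict for strictly increasing $g$.*

**Remark 5.2.** In the class $\{f^*,\hat f\}$, the score $\hat f$ of part (b) is an exact minimizer for every link and temperature. Validating $g$ or learning $\tau$ thus cannot avoid the bound.

To see the effect of the link, take balanced labels, $q=r=1$, $\gamma=M$ and $\alpha=1/B$. Then $g_1$ and $g_2$ have worst-case error at least $1/280$ for every $B$. The second link of part (a) guarantees $6K/\sqrt B$.

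### 5.2 Effect of Clipping Each Negative

The lower bound arises because $g$ sees only a sum. It cannot distinguish one negative with an extreme ratio from many negatives that narrowly beat the positive. Clipping before summing separates these cases.

**Definition 5.3.** *For a set of labels $A\subseteq[K]$, the pairwise clipped loss of a batch is*
$$\hat P_A(f)=\frac1{B(B-1)}\sum_{i\ne t}\frac{\mathbb 1(\ell^i,\ell^t\in A,\ \ell^i\ne\ell^t)}{q\,p_{\ell^t}}\min\Big\{1,\ e^{(f(\mathbf x^i,\mathbf y^t)-f(\mathbf x^i,\mathbf y^i))/\tau}\Big\}.$$
*We write $P_A(f)=\mathbb E\hat P_A(f)$. We write $\mathrm{Err}_r^A$ for the top-$r$ error when only prompts from $A$ are ranked and every image with a label outside $A$ counts as an error.*

This loss uses the same $B\times B$ score matrix as the loss of [S], together with the label frequencies.

**Theorem 5.4.** *Suppose Assumptions 3.1 and 3.2 hold and $P_A(\hat f)\le P_A(f^*)+\epsilon$. For $A=[K]$,*
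$$\mathrm{Err}_r(\hat f)\le\frac{(K-1)(\alpha+a)+\epsilon}{r}.$$
*For $A=\{j:\pi_j\ge(\alpha+a)/r\}$,*
$$\mathrm{Err}^A_r(\hat f)\le\sum_j\min\Big\{\pi_j,\frac{\alpha+a}r\Big\}+\frac\epsilon r.$$

*Proof of Theorem 5.4.* If $A$ is empty, the second bound is at least one, so assume it is not. The weights cancel the frequencies of the negatives, which gives
$$P_A(f)=\sum_{k\in A}\pi_k\sum_{j\in A\setminus\{k\}}\mathbb E_k\min(1,R_j).$$
For $f^*$, each expectation is at most $\alpha+a$. On an error with label in $A$, at least $r$ of the terms $\min(1,R_j)$ equal one. Hence
$$P_A(f^*)\le(|A|-1)(\alpha+a),\qquad \mathrm{Err}^A_r(f)\le\sum_{j\notin A}\pi_j+P_A(f)/r. \tag{3}$$
Both claims follow. $\square$

Taking $\tau\le\gamma/\log(1/\alpha)$ makes $a\le\alpha$. Since $\rho\le r/K$, we always have $\sum_j\min(\pi_j,\alpha/r)\le\Phi$. The ratio of the two can be arbitrarily large when batches are large or some labels are rare. In the example of Remark 5.2, the error drops to at most $2K/B$.

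The guarantee also holds for empirical minimizers.

**Proposition 5.5.** *Under Assumptions 3.1 and 3.2, let $\mathcal F\ni f^*$ have an $L_\infty$ cover of radius $\tau/3$ and size $\mathcal N$, and let $A\neq\emptyset$. Let $\hat f\in\mathcal F$ minimize $\hat P_A$ on $n\ge2$ labeled samples, taken as one batch with $q=1$. With probability at least $1-\delta$,*
$$\mathrm{Err}^A_r(\hat f)\le\sum_{j\notin A}\pi_j+\frac{16(|A|-1)(\alpha+a)}r+\frac{12\log((\mathcal N+1)/\delta)}{r\lfloor n/2\rfloor\min_{j\in A}\pi_j}.$$

Finally, the noise terms of Theorem 5.4 are of optimal order in the following two settings, even for a classifier that knows the distribution.

**Theorem 5.6.** *(a) For balanced labels and $2r\le K$, there is a distribution satisfying the two-sided assumption on which every classifier has top-$r$ error at least $\min\{1/2,(K-1)\alpha/(8r)\}$.*

*(b) If $\gamma\le M$ and $\max_k\pi_k\le1/2$, there is a distribution satisfying Assumption 3.2 on which every classifier has top-1 error at least $\frac14\sum_j\min(\pi_j,\alpha)$.*

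*Both distributions satisfy Assumption 3.1.*

## 6 CONCLUSION

Inequality (2) describes everything that one-sided completeness implies about the test-time scores of a model trained with the loss of [S]. It shows that the amplification of noise by the batch size is a property of that loss. A clipped link limits the error to order $\alpha^\kappa/\rho$. Clipping each negative restores linear dependence on $\alpha$ at every batch size.

**Limitations and future work** Under the two-sided assumption, a factor of two remains in Corollary 4.6, and we have not optimized the constants of Section 5. Theorem 5.1 is a worst-case statement over hypothesis classes and does not concern minimizers over all measurable scores. Like the theory in [S], ours treats the supervised term without the ordinary CLIP loss added. The clipped losses are nonconvex and we report no experiments, so their behavior under gradient training remains open.

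## References

[S] Improved CLIP training objective on fine-grained tasks: Tackling false negatives and data noise. Manuscript.

J. T. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. AISTATS, 2022.

P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.

H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.

S. Ben-David, D. Loker, N. Srebro, K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. ICML, 2012.

Z. Chen, Y. Deng, Y. Li, Q. Gu. Understanding transferable representation learning and zero-shot transfer in CLIP. arXiv:2310.00927, 2023.

C.-Y. Chuang et al. Robust contrastive learning against noisy views. CVPR, 2022.

A. Ghosh, H. Kumar, P. S. Sastry. Robust loss functions under label noise for deep neural networks. AAAI, 2017.

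W. Hoeffding. Probability inequalities for sums of bounded random variables. JASA 58, 1963.

Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026a.

Y. Li, Z. Zhang, Y. Ying, D.-X. Zhou. Approximation in contrastive representation learning. arXiv:2610.15388, 2026b.

K. Oko, L. Lin, Y. Cai, S. Mei. A statistical theory of contrastive pre-training and multimodal generative AI. arXiv:2501.04641, 2025.

A. Radford et al. Learning transferable visual models from natural language supervision. ICML, 2021.

A. S. Rawat et al. Disentangling sampling and labeling bias for learning in large-output spaces. ICML, 2021.

N. Saunshi et al. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.

M. Shaked, J. G. Shanthikumar. *Stochastic Orders*. Springer, 2007.

J. Weston, S. Bengio, N. Usunier. WSABIE: Scaling up to large vocabulary image annotation. IJCAI, 2011.

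## A MISSING PROOFS

### A.1 Proof of Results in Section 4

*Proof of Corollary 4.5.* Fix a label $k$ and the test-time ratios, and put $S=\sum_{j\ne k}R_j$. Since $g$ is nondecreasing and concave with $g(0)=0$,
$$g\Big(\sum_{j\ne k}N_jR_j\Big)\ge\frac{\sum_{j\ne k}\mathbb 1(N_j\ge1)R_j}{S}\,g(S).$$
By (F2), $\Pr[N_j\ge1]\ge\big(1+\frac1{(B-1)p_{\min}}\big)^{-1}$. Averaging and applying (2) gives the first bound.

On an error, some set $J$ of $r$ wrong labels has $R_j\ge1$ for all $j\in J$. Then $\sum_{j\neq k}N_jR_j\ge\sum_{j\in J}N_j$. The right side is binomial with $B-1$ trials and success probability at least $q\rho$. So $Q(\nu)\ge\mathrm{Err}_r(\hat f)\,\mathbb Eg([B-1]_{q\rho})$, which gives the second bound. $\square$

*Proof of Corollary 4.6.* Every ratio is at least $1/c$, so every score vector contributes at least $G_k^0$ to the $k$th expectation in $Q$. On an error witnessed by a set $J$ as above,
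$$\sum_{j\ne k}N_jR_j\ge T_k/c+(1-1/c)\sum_{j\in J}N_j.$$
Given $T_k$, the last sum is binomial, and its success probability is smallest for $J=J_k$. Such a vector thus contributes at least $G_k^r$. By (2), the vector of conditional errors is feasible for the program defining $W_r$.

Conversely, let $e$ be feasible. Under $\nu_k$, give label $k$ the score $M$. With probability $e_k$, also give all labels in $J_k$ the score $M$. Give all remaining labels the score $-M$. This profile has error $\sum_k\pi_ke_k$, and $Q(\nu)$ equals the left side of the constraint. Theorem 4.4 realizes it.

For the two-sided claim, let $(w,u)$ attain $\Lambda_k(\alpha)$. The pair $w'=w/2$, $u'=(1-w)u/(2-w)$ is feasible at level $\alpha/2$. Concavity of $H_k$ gives
$$(1-w')H_k(u')\ge\tfrac12(1-w)H_k(u)+\tfrac12H_k(0).$$
Since $H_k(0)\ge G_k^0$, we get $\Lambda_k(\alpha/2)\ge\frac12(\Lambda_k(\alpha)+G_k^0)$. Hence $e/2$ is feasible at level $\alpha/2$ whenever $e$ is feasible at level $\alpha$, and the last claim of Theorem 4.4 applies.

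For balanced labels, $G_k^0$ and $G_k^r$ do not depend on $k$, which gives the closed form. $\square$

### A.2 Proof of Results in Section 5

A link may saturate on typical batches and respond only to batches with unusually few negatives. The first lemma controls this case.

**Lemma A.1.** *Let $T\sim\mathrm{Bin}(m,p)$ with $0<p<1$ and mean $\bar n$, and let $0<n_0\le\bar n/4$. Suppose nonnegative weights $(\omega_n)_{n\ge1}$ satisfy $\omega_{n+1}\ge\omega_n/2$ whenever $n+1\le2n_0$. Then*
$$\sum_{n\ge n_0}\Pr[T=n]\,\omega_n\ge\tfrac12\sum_{n\ge1}\Pr[T=n]\,\omega_n.$$

*Proof.* For $n+1\le2n_0$ we have $m-n\ge m(1-p)$, and therefore
$$\frac{\Pr[T=n+1]}{\Pr[T=n]}=\frac{(m-n)p}{(n+1)(1-p)}\ge\frac{\bar n}{n+1}\ge2.$$
So the summands are nondecreasing on $[1,2n_0]$. If $[1,n_0)$ contains $i$ integers, the first $i$ summands total at most the next $i$. $\square$

The second lemma compares, for all links at once, the cost of scattered extreme negatives with the cost of a misclassification.

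**Lemma A.2.** *Let $T$ be as in Lemma A.1. Let $c>1$, $\lambda\in(0,1)$, $b'=c^{1-\lambda}$ and $u,v\in(0,1]$. Define*
$$S^0=\frac Tc,\qquad S^1=\frac Tc+\Big(1-\frac1c\Big)[T]_v,\qquad S^*=b'\Big(\frac Tc+\Big(1-\frac1c\Big)[T]_u\Big).$$
*For a concave nondecreasing $h$, put $\Delta=\mathbb Eh(S^*)-\mathbb Eh(S^0)$ and $\Gamma=\mathbb Eh(S^1)-\mathbb Eh(S^0)$. Then*
$$\Delta\ge\tfrac1{17}\min\{1,\ \bar nu+u/v,\ u^\lambda/v\}\,\Gamma. \tag{4}$$
*If $h(x)=g_1(dx)$ or $h(x)=g_2(dx)$ for some $d\ge1$, then also*
$$\Delta\ge\tfrac{1-\lambda}{17}\min\{1,\ \bar nu+u/v\}\,\Gamma. \tag{5}$$

*Proof.* **Reduction to clipped links.** The three variables take finitely many values. On these values, $h$ agrees with a constant plus a nonnegative combination of functions $\min(x,t)$ with $t>0$. This is the usual reduction for the increasing concave order (Shaked & Shanthikumar, 2007). Since $\Delta$ and $\Gamma$ are linear in $h$, it suffices to prove (4) for $h(x)=\min(x,t)$.

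Put
$$\theta=tc,\qquad t_n=\frac{(\theta-n)_+}{c-1},\qquad \beta=\frac{b'-1}{c-1}.$$
Given $T=n\ge1$, the contributions to $\Delta$ and $\Gamma$ are $1-1/c$ times
$$\Delta_n=\mathbb E\min(n\beta+b'[n]_u,\ t_n),\qquad \Gamma_n=\mathbb E\min([n]_v,t_n)\le\min(nv,t_n).$$
The case $T=0$ contributes nothing. By (F1) and $b'\ge1$, we have $\Delta_n\ge\min(1,u/v)\Gamma_n$. Also $\Delta_n\ge\min(n\beta,t_n)\ge\min(1,\beta/v)\Gamma_n$. Thus
$$\Delta\ge\min\{1,\max(u,\beta)/v\}\,\Gamma, \tag{6}$$
and by linearity (6) holds for every concave nondecreasing $h$. We claim that
$$16\Delta\ge\min\{1,\bar nu,u^\lambda/v\}\,\Gamma. \tag{7}$$
Adding (6) and (7) gives (4).

**Case 1: $c<1/u$ or $b'<2$.** The number $\beta$ is the slope of the chord of the concave function $x^{1-\lambda}$ over $[1,c]$. If $c<1/u$, comparison with the chord over $[1,1/u]$ gives
$$\beta\ge\frac{u^\lambda-u}{1-u}\ge u^\lambda-u.$$
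If $c\ge1/u$ and $b'<2$, then $u^\lambda\le ub'<2u$. Either way $\max(u,\beta)\ge u^\lambda/2$, and (6) implies (7).

**Case 2: $c\ge1/u$ and $b'\ge2$.** Now $ub'\ge u^\lambda$. If $t_n\ge b'$, then (F2) gives
$$\Delta_n\ge b'\,\mathbb E\min([n]_u,t_n/b')\ge\tfrac12\min(nub',t_n)\ge\tfrac12\min(1,u^\lambda/v)\,\Gamma_n.$$

It remains to treat the set $I=\{n\ge1:t_n<b'\}$, which is closed under increasing $n$. For $n\in I$,
$$\Delta_n\ge t_n\Pr\big[[n]_u\ge1\big]\ge\tfrac12t_n\min(1,nu).$$
Moreover $n\beta\ge n/(c-1)\ge nt_n/\theta$, so $\Delta_n\ge t_n\min(1,n/\theta)$. Set $n_0=\min(\theta,\bar n)/4$. One of the last two bounds on $\Delta_n$ gives
$$\Delta_n\ge\tfrac18t_n\min(1,\bar nu)\qquad\text{for all }n\in I\text{ with }n\ge n_0.$$

The weights $\omega_n=t_n\mathbb 1(n\in I)$ satisfy the hypothesis of Lemma A.1, because $n+1\le\theta/2$ implies $\theta-n-1\ge(\theta-n)/2$. Using $\Gamma_n\le t_n$, we obtain
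$$\sum_{n\in I}\Pr[T=n]\,\Delta_n\ge\tfrac1{16}\min(1,\bar nu)\sum_{n\in I}\Pr[T=n]\,\Gamma_n.$$
This proves (7).

**The links $g_1$ and $g_2$.** Given $T=n\ge1$, put $Y_n=1+dn/c$. Then
$$1+dS^0=Y_n,\qquad 1+dS^1\le cY_n,\qquad 1+dS^*\ge Y_n.$$
If $[n]_u\ge1$, then $1+dS^*\ge b'Y_n$, because $1+db'(1-1/c)\ge b'$.

Let $\omega_n=\log c$ for $g_1$, and $\omega_n=(1-1/c)/Y_n$ for $g_2$. The conditional contribution to $\Gamma$ is at most $\omega_n$. We have $\log b'=(1-\lambda)\log c$, and the weighted AM–GM inequality gives $1-1/b'\ge(1-\lambda)(1-1/c)$. So the conditional contribution to $\Delta$ is at least $\frac12(1-\lambda)\min(1,nu)\,\omega_n$.

In both cases $\omega_{n+1}\ge\omega_n/2$. Lemma A.1 with $n_0=\bar n/4$ gives $16\Delta\ge(1-\lambda)\min(1,\bar nu)\Gamma$. Adding (6) proves (5). $\square$

*Proof of Theorem 5.1.* **Part (a).** We use the second bound of Corollary 4.5.

For the first choice, $a=\alpha$ and $g(c)=1$, so $\Lambda(\alpha)\le2\mu\alpha$ by Lemma 4.2. By (F2), the denominator is at least $\mu\rho/(1+\mu\rho)$.

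For the second choice, put $t=\max(1,\mu\rho)$. Here $a=\alpha b=\alpha^\kappa$ and $\mathbb Eg(cT_k)\le t\min(1,\mu)\le\mu$. Definition 4.1 then gives
$$\Lambda_k(\alpha)\le\alpha\mu+\mu(a+\alpha b)\le3\mu\alpha^\kappa.$$
By (F2), the denominator is at least $\mu\rho/2$.

**Parts (b) and (c).** Use the distribution and the score $f^*$ from the proof of Theorem 4.4, with $w_k=0$ and $u_k=u=\alpha/2$. As shown there, the two-sided assumption holds.

Fix $\delta>0$ with $\lambda:=(\gamma+\delta)/(2M)<1$, and define the profile of $\hat f$ as follows. The correct label $k$ receives $M-\delta$. With probability $e_k$, all labels in $J_k$ receive $M$. All remaining labels receive $-M$. Then $\mathrm{Err}_r(\hat f)=\sum_k\pi_ke_k$, and no label ties with the correct one.

Take any $g$ and $\tau$, and put $d=e^{\delta/\tau}$, so that $b=dc^{1-\lambda}$. For each label $k$, use the notation of Lemma A.2 with
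$$h(x)=g(dx),\qquad T=T_k,\qquad v=v_k:=\frac{\sum_{j\in J_k}\pi_j}{1-\pi_k}.$$
For an anchor of label $k$, the sum of ratios under $f^*$ has the law of $dS^*$. Under $\hat f$, it has the law of $dS^1$ with probability $e_k$, and of $dS^0$ otherwise. Hence
$$L_g(f^*,\tau)-L_g(\hat f,\tau)=\sum_kp_k\big(\Delta^{(k)}-e_k\Gamma^{(k)}\big). \tag{8}$$

Call $k$ *good* if $v_k\le2\rho$. If $\rho\ge1/2$, every label is good. Otherwise, every label outside a fixed set of $r$ rarest labels is good, since $\pi_k\le1/2$. In both cases the good labels have $\pi$-mass at least $1/2$.

For a good label, $\bar n=\mu(1-\pi_k)\ge\mu/2$ and $u^\lambda\ge\alpha^\lambda/2$. So (4) gives
$$\Delta^{(k)}\ge\alpha^{\lambda-\kappa}\,\frac{\Phi}{68}\,\Gamma^{(k)}.$$
Choose $\delta$ so small that $\alpha^{\lambda-\kappa}\ge68/69$. Set $e_k=\Phi/70$ for good labels and $e_k=0$ for the others. Neither choice depends on $g$ or $\tau$.

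Every term of (8) is now nonnegative. If $g$ is strictly increasing, then $\Gamma^{(k)}>0$, so the terms of good labels are positive. The error is at least $\Phi/140$, which proves (b).

For (c), use (5) instead. Choose $\delta$ with $1-\lambda\ge\frac{68}{69}(1-\kappa)$, and set $e_k=(1-\kappa)\Psi/70$ for good labels. $\square$

*Proof of Proposition 5.5.* Put $C=1/\min_{j\in A}\pi_j$, $m=\lfloor n/2\rfloor$ and $\eta=C\log((\mathcal N+1)/\delta)/m$.

As in Hoeffding (1963), $\hat P_A(f)$ is an average, over permutations of the sample, of means of $m$ i.i.d. variables in $[0,C]$. Jensen's inequality gives, for real $s$,
$$\mathbb E\exp\big(sm\hat P_A(f)/C\big)\le\exp\big(m(e^s-1)P_A(f)/C\big).$$
Apply Markov's inequality with $s=-1$ to each member of the cover, and with $s=1$ to $f^*$. With probability at least $1-\delta$, we get $P_A\le2\hat P_A+2\eta$ on the whole cover and $\hat P_A(f^*)\le2P_A(f^*)+\eta$.

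Let $f'$ be a member of the cover within $\tau/3$ of $\hat f$. Their clipped ratios differ by a factor of at most $e^{2/3}<2$. Therefore
$$P_A(\hat f)\le2P_A(f')\le4\hat P_A(f')+4\eta\le8\hat P_A(\hat f)+4\eta\le8\hat P_A(f^*)+4\eta\le16P_A(f^*)+12\eta.$$
The claim follows from (3). $\square$

*Proof of Theorem 5.6.* In both parts a text equals its class. Assumption 3.1 then holds, and the prompts carry no information about the test image.

**Part (a).** Let $w=\min\{1,(K-1)\alpha/(4r)\}$. An image of class $k$ is the set $\{k\}$ with probability $1-w$. Otherwise it is a uniformly random $2r$-element subset of $[K]$ containing $k$. Let $f^*(\mathbf x,j)=M$ if $j\in\mathbf x$, and $-M$ otherwise.

Each of the two margin inequalities fails with probability $w(2r-1)/(K-1)\le\alpha/2$. Given an image with $2r$ elements, the class is uniform on that set. Every list of $r$ labels therefore has error at least $w/2$.

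**Part (b).** Let $\eta_i=\min(\pi_i,\alpha)$. An image of class $k$ is an ordered pair, generated as follows:

- with probability $1/2$, it is $(k,j)$ with $j\sim\pi$;
- for each $i\ne k$, it is $(i,k)$ with probability $\eta_i/2$;
- with the remaining probability, it is $(k,k)$.

Let $f^*((i,j),\mathbf y)$ equal $M$ if $\mathbf y=i$, equal $0$ if $\mathbf y=j\ne i$, and equal $-M$ otherwise. Since $\gamma\le M$, the margin of class $k$ against the text $i$ fails only on the image $(i,k)$. This has probability $\eta_i/2\le\alpha$.

For $i\ne k$, the image $(i,k)$ occurs together with class $i$ with probability $\pi_i\pi_k/2$, and together with class $k$ with probability $\eta_i\pi_k/2$. Any prediction loses at least the smaller of these masses. The total error is thus at least
$$\frac12\sum_i\eta_i(1-\pi_i)\ge\frac14\sum_i\eta_i.\qquad\square$$
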